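# State-Consuming Design on a Haar-Random Probe: One Information Law for All Open-Loop Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum probe measured without reset has exponentially many possible records, and their Fisher information is usually found by enumeration or sampling. We determine it asymptotically for the standard random-matrix model of chaotic dynamics. The probe has $n$ qubits and dimension $D=2^n$. It evolves without noise under one Haar-random unitary, drawn once and reused forever. Action $i$ waits a bounded number $t_i$ of periods and reads one qubit with strength $\kappa_i\ge\kappa_0>0$. The signal generators are bounded, traceless, orthonormal, and orthogonal to the measured observables. We prove that with high probability, simultaneously for every horizon $k$ and every open-loop sequence, the local Fisher matrix is

$$2\sum_{i=1}^k t_i\Big[1-\prod_{l=i}^k\big(1-\kappa_l^2/D\big)\Big]$$

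times the identity, with entrywise relative error $\mathrm{poly}(n)(k^{-1/2}+D^{-1/4})$. Beyond polynomial horizons, information therefore grows as $k^2/D$ until $k\approx D$, and linearly afterwards. The linear rate is one half of the quantum Fisher information of fresh copies of the initial state. At superpolynomial horizons, with polynomially many parameters, a sequence that ignores the instance is asymptotically D-optimal. For $k\gg D$ the order of the actions stops mattering, yet on a two-action menu greedy selection is asymptotically as bad as any sequence can be.

## 1 Introduction

A measurement on a reused probe reports part of what the probe has learned and disturbs the rest. Anonymous (2027) showed that this makes design utility depend on order, and that greedy selection then has no constant-factor D-efficiency guarantee.

That paper leaves three matters open. Its counterexample has two steps, and the dependence on the horizon is only measured. Its optimum comes from enumeration. And in one random-matrix condition, its trained policy wins while emitting almost the same sequence on every input. Behind all three is one question: how much information does a given sequence extract from a typical system?

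We answer this for a large probe whose one-period evolution is a fixed Haar-random unitary, under the assumptions of §2.

- **One formula covers every open-loop sequence (Theorem 1).** Each period deposits four units of quantum Fisher information in the probe. A readout of strength $\kappa$ consumes a fraction $\kappa^2/D$ of the stock. Half of what it consumes reaches the record.
- **Never resetting costs a factor of two (Corollary 2).** For $k\gg D$, repeatedly reading one qubit gives half the quantum Fisher information of fresh copies. Using the same one-qubit readout *on* fresh copies gives exponentially less.
- **Planning need not read the instance (Corollary 3).** At superpolynomial horizons with projective readout, repeating the longest action is asymptotically optimal.
- **Greedy can fail after order has stopped mattering (Corollary 4).** On a two-action menu with $k\gg D$, it has asymptotically the largest possible overhead, with high probability over the unitary.

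If a new random unitary were drawn in every period, the formula would follow from elementary Haar integrals. With one fixed unitary, the state depends on that unitary through an arbitrarily long history, and no such average is available. We show that the measurement outcomes supply the missing randomness. The proof establishes a few properties of short Kraus products, uniformly over all starting states (§3). Those properties then determine the information at every horizon (§4).

## 2 Horizon: one formula for every sequence

**Setting.** Let $D=2^n$ and $\tau=\operatorname{tr}/D$. Fix constants $T\in\mathbb N$, $\kappa_0\in(0,1]$ and $K\ge1$. The following data are arbitrary:

- A unit vector $\psi_0\in\mathbb C^D$.
- A menu $\mathcal A$ of at most $D$ actions $(t,\sigma,\kappa)$. Here $t\in\{1,\dots,T\}$, $\kappa\in[\kappa_0,1]$, and $\sigma$ is a traceless Hermitian involution, such as a one-qubit Pauli operator.
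- Hermitian generators $A_1,\dots,A_d$ satisfying, for every $\sigma$ in the menu,
$$\|A_\mu\|\le K,\qquad \tau(A_\mu)=\tau(\sigma A_\mu)=0,\qquad \tau(A_\mu A_\nu)=\delta_{\mu\nu}.$$

For example, with Pauli readouts the $A_\mu$ may be any distinct nonidentity Pauli strings other than the measured ones.

After these data are fixed, draw $U$ from Haar measure on $\mathrm U(D)$. The experimenter knows $U$. One period of evolution is
$$U_\theta=\exp\Big(-\mathrm i\sum_\mu\theta_\mu A_\mu\Big)U .$$
An action applies $U_\theta^t$ and then the instrument with Kraus operators $\sqrt{(I\pm\kappa\sigma)/2}$. It is projective when $\kappa=1$.

For $s\in\mathcal A^k$, let $F(s)$ be the Fisher matrix at $\theta=0$ of the joint law of the $k$ outcomes, summed over records of positive probability. Following Anonymous (2027), the utility is $\log\det(F(s)+\lambda I)$ and the overhead is
$$\rho_D(s)=\max_{s'\in\mathcal A^k}\left(\frac{\det(F(s')+\lambda I)}{\det(F(s)+\lambda I)}\right)^{1/d}.$$
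Define
$$f(s)=2\sum_{i=1}^k t_i\Big[1-\prod_{l=i}^k\big(1-\kappa_l^2/D\big)\Big].$$

**Theorem 1 (Information law).** *There are $C$ and $n_0$, depending only on $T,\kappa_0,K$, such that for $n\ge n_0$ the following hold with probability at least $1-e^{-n^4}$ over $U$. Put $\eta_k=n^C(k^{-1/2}+D^{-1/4})$.*

*(i) For every $k\ge1$ and every $s\in\mathcal A^k$,*
$$\max_{\mu,\nu}\big|F_{\mu\nu}(s)-f(s)\delta_{\mu\nu}\big|\le\eta_k\,f(s).$$

*(ii) The same bound holds with $F$ and $f$ replaced by their increments at the last action of $s$.*

*(iii) For every duration $t$ in the menu, the quantum Fisher matrix of $U_\theta^t\psi_0$ at $\theta=0$ is entrywise within $n^CD^{-1/2}$ of $4tI$.*

The corollaries hold on this event. In them $n\to\infty$, $d$ is at most polynomial in $n$, and $k$ grows faster than every power of $n$. Then $d\eta_k\to0$, so uniformly in $s$ and $\lambda\ge0$,
$$F(s)=f(s)\big(I+o(1)\big),\qquad \rho_D(s)=(1+o(1))\,\frac{\max_{s'}f(s')+\lambda}{f(s)+\lambda}.\tag{1}$$
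The first error is in operator norm.

**Corollary 2 (The price of never resetting).** *If $k/D\to0$, repeating $(t,\sigma,\kappa)$ gives $F\sim(t\kappa^2k^2/D)I$. If $k/D\to\infty$, every sequence gives $F\sim2(\sum_it_i)I$. Running each action on a fresh copy of $\psi_0$ instead gives total quantum Fisher information $\sim4(\sum_it_i)I$, of which the menu's readouts collect at most $\mathrm{poly}(n)\,k/D$.*

*Proof.* For $k\ll D$, expand the products in $f$. For $k\gg D$, a geometric sum gives $0\le2\sum_it_i-f(s)\le2TD/\kappa_0^2$. The fresh-copy claims follow by additivity from part (iii), and from part (i) with $k=1$. □

**Corollary 3 (An instance-free optimum).** *Every maximizer of $f$ has $\rho_D\to1$. If all actions have the same strength, repeating an action of longest duration is a maximizer.*

*Proof.* Use (1). At equal strengths, $f$ is a sum of the $t_i$ with fixed positive weights. □

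**Corollary 4 (Greedy can be asymptotically worst).** *Fix $\lambda>0$, $T\ge2$ and $\kappa\in[\kappa_0,1)$. Let $\mathcal A=\{(1,\sigma,1),(T,\sigma,\kappa)\}$ and $k/D\to\infty$. Greedy selection has $\rho_D\to T$, and no sequence has overhead above $T+o(1)$.*

*Proof.* Appending $(t,\sigma,\kappa')$ to a prefix of length $m$ increases $f$ by $2\kappa'^2(r+t)/D$, where
$$r=\sum_{i\le m}t_i\prod_{l=i}^m(1-\kappa_l^2/D)\asymp\min(m,D).$$
The ratio of the long action's increment to the short action's therefore tends to $\kappa^2<1$. Once $m$ exceeds a fixed polynomial in $n$, Theorem 1(ii) makes the short action's Fisher increment strictly larger in the positive definite order. Greedy takes it from then on and obtains $f\sim2k$. Every sequence has $2k(1-o(1))\le f\le2Tk$, and repeating the long action gives $f\sim2Tk$. Apply (1). □

Greedy is misled by delay. The immediate gain rewards fast withdrawal from the stock, whereas a larger deposit pays off only over the next order of $D$ actions.

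## 3 Scrambling: the outcomes supply the randomness

**Conventions.** Throughout, $n$ is large and the constants $c,C>0$ depend only on $T,\kappa_0,K$. We write $\tilde O(x)$ for a quantity of modulus at most $n^Cx$. Set
$$\varepsilon=D^{-1/2},\qquad L=2n^3,\qquad B=L^4 .$$
Let $A$ range over the $A_\mu$ and the $(A_\mu+A_\nu)/\sqrt2$ with $\mu\ne\nu$. Let $\mathcal O$ consist of all $\sigma$, $A$, $A^2-I$ and $\sigma A$. These are $e^{O(n)}$ traceless matrices of bounded norm.

**Ticks and runs.** Split each action into $t$ *ticks*. Tick $j$ applies $U$, then the signal kick, then a readout $(\sigma_j,\kappa_j)$. If the tick does not end an action, put $\kappa_j=0$. Its outcome is then a fair coin and does not affect $F$. Any $T$ consecutive ticks include one with $\kappa_j\ge\kappa_0$.

A *schedule* is a stretch of consecutive ticks. There are $e^{O(n\ell)}$ schedules of length at most $\ell$. For a record $w\in\{\pm1\}^\ell$ on a schedule, define the *run*
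$$W_w=UG_\ell(w_\ell)\cdots UG_1(w_1),\qquad G_j(x)=(I+x\kappa_j\sigma_j)^{1/2}.$$
The symbol $\mathbb E$ averages over *uniform* records with $U$ fixed, and $\mathbf E_U$ averages over $U$. We have $\mathbb E\,W_w^\dagger W_w=I$ and
$$\langle UG_j(x)\xi\,|\,UG_j(x)\xi'\rangle=\langle\xi|\xi'\rangle+x\kappa_j\langle\xi|\sigma_j|\xi'\rangle.\tag{2}$$

Write $G_j(x)=c_jI+xc'_j\sigma_j$ and
$$g_j(x,x')=\tau\big(G_j(x)G_j(x')\big)=c_j^2+xx'c_j'^2 .$$
This equals $1$ if $x=x'$ and $(1-\kappa_j^2)^{1/2}$ otherwise. Let $g(w,w')=\prod_jg_j(w_j,w'_j)$.

Two records of length $L$ are *far* if the product of the $g_j$ over each half of the schedule is at most $1/D$. By Hoeffding's inequality, a uniform record is far from any given one except with probability $e^{-cL}$.

### 3.1 No state stays concentrated

**Lemma 5 (Exposure).** *Let $R$ be the span of $Uv_1,\dots,Uv_r$, where $r\le D$ and each $v_i$ is determined by the earlier outputs. For $O\in\mathcal O$,*
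$$\Pr\big(\|P_ROP_R\|>\delta\big)\le\exp(Cr-cD\delta^2).$$

*Proof.* Orthonormalize the $v_i$ as they arrive, substituting a new orthogonal unit vector when one is redundant. Given the earlier outputs, the next is uniform on the unit sphere of their orthogonal complement. So $R$ lies in the span of a uniformly random orthonormal $r$-frame. Each fixed unit combination $\xi$ of the frame is uniform on the sphere, and Lévy's inequality gives $\Pr(|\langle\xi|O|\xi\rangle|>\delta/4)\le4e^{-cD\delta^2}$. Take a union bound over a $1/4$-net of size $9^{2r}$, treating the Hermitian and anti-Hermitian parts of $O$ separately. □

**Lemma 6 (Sparse sums of runs).** *Let $M=\lfloor D/B^4\rfloor$. With probability at least $1-e^{-\sqrt D}$, the following holds for every schedule of length $1\le\ell\le B$. If $S$ is a set of at most $M$ records with $g(w,w')\le1/D$ for all distinct $w,w'\in S$, then*
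$$\Big\|\sum_{w\in S}z_wW_w\Big\|\le C\ell\,\|z\|_2\qquad\text{for all }z\in\mathbb C^S.$$

*Proof.* Fix the schedule, $S$, and a unit vector $\xi$. Put $\xi_{w,1}=U\xi$ and $\xi_{w,j+1}=UG_j(w_j)\xi_{w,j}$. The vectors with $j\le\ell$ span a space $R$ as in Lemma 5, with $r\le M\ell$. Hence, except with probability $e^{-c_1D/\ell^2}$, we have $\|P_R\sigma_jP_R\|\le1/\ell$ for all $j$. We may take $c_1\le1$.

On that event, $\|a+\sigma_jb\|^2\le(1+1/\ell)(\|a\|^2+\|b\|^2)$ for $a,b\in R$. The Gram matrices $\Gamma_j$ of $(\xi_{w,j})_{w\in S}$ therefore satisfy
$$\Gamma_{j+1}\preceq(1+1/\ell)\,\Gamma_j\circ\big[g_j(w_j,w'_j)\big]_{w,w'},$$
where $\circ$ is the entrywise product. By the Schur product theorem, $\Gamma_{\ell+1}\preceq e\,[g(w,w')]\preceq2eI$. Thus
$$\Big\|\sum_wz_wW_wU\xi\Big\|\le3\|z\|_2\quad\text{for all }z.\tag{3}$$

Now draw $\xi$ uniformly and independently of $U$, and let $p=c_1/(4\ell^2)$. Suppose $U$ admits a $z$ with $\|\sum z_wW_wU\|>3\|z\|_2/\sqrt p$. Then (3) fails whenever $\xi$ has squared overlap at least $p$ with a top right singular vector. This has probability $(1-p)^{D-1}\ge e^{-2pD}$. By Fubini, such $U$ have probability at most $e^{-c_1D/(2\ell^2)}$. There are only $e^{O(nB+MB)}$ choices of schedule and $S$, and $MB\le D/B^3$. □

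On this event every run of length $1\le\ell\le B$ satisfies
$$\|W_w\|\le C\ell.\tag{4}$$
Moreover, for length $L$, **all** unit vectors $\chi,\xi$, and $1\le m\le2n$,
$$\mathbb E\,|\langle\chi|W_w\xi\rangle|^{2m}\le\big(\tilde O(1)/D\big)^m.\tag{5}$$
To prove (5), call $w$ large if $|\langle\chi|W_w\xi\rangle|^2>C^2L^2/M$. Lemma 6 and duality give $\sum_{w\in S}|\langle\chi|W_w\xi\rangle|^2\le C^2L^2$. So a maximal pairwise far set of large records has fewer than $M$ members. Every large record fails to be far from one of them. Large records therefore have probability at most $Me^{-cL}$, and (4) bounds their contribution.

### 3.2 Past and future decouple

A *word* is a formal product of at most 100 factors. Each factor is a contiguous piece of a run of length at most $2L$, an element of $\mathcal O$, or an adjoint of one of these. Every product used below is within this limit. There are $e^{O(nL)}$ words. The *degree* of a word is the number of letters $U$ minus the number of letters $U^\dagger$.

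We use concentration on the unitary group (Meckes, 2019, Theorem 5.17). A real function that is $\Lambda$-Lipschitz in Hilbert–Schmidt distance deviates from its mean by more than $x$ with probability at most $2e^{-cDx^2/\Lambda^2}$.

On the set where (4) holds, every piece of a word $X$ has norm $\tilde O(1)$. Changing one letter at a time shows that $\operatorname{tr}X$ is $\tilde O(\sqrt D)$-Lipschitz on that set. Extend its real and imaginary parts to $\mathrm U(D)$ with the same constant. This changes the mean negligibly, because $|\operatorname{tr}X|\le e^{O(L)}$ everywhere. We obtain an event $\mathcal E$, of probability at least $1-e^{-n^{10}}$, on which Lemma 6 holds and
$$\operatorname{tr}X=\mathbf E_U\operatorname{tr}X+\tilde O(1)\quad\text{for every word }X.\tag{6}$$
The mean is zero if $X$ has nonzero degree, by invariance under $U\mapsto e^{\mathrm i\phi}U$. Write $a\approx b$ if $a=b+\tilde O(1/D)$ on $\mathcal E$.

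**Integration by parts.** A *cut* of a word is a position just left of a $U$, with sign $+$, or just right of a $U^\dagger$, with sign $-$. Its *height* is the degree of the part to its left. For words $Z$ and $X$, define
$$\operatorname{div}Z=\sum_{\text{cuts }Z=P|Q}\pm\operatorname{tr}P\,\operatorname{tr}Q,\qquad
\partial_Z\operatorname{tr}X=\sum_{\text{cuts }X=P|Q}\pm\operatorname{tr}(PZQ),$$
and extend $\partial_Z$ by the product rule. For every polynomial $p$ in traces of words,
$$\mathbf E_U\big[p\operatorname{div}Z+\partial_Zp\big]=0.\tag{7}$$
This is the Schwinger–Dyson identity. Indeed, by left invariance the derivation $U\mapsto HU$, $U^\dagger\mapsto-U^\dagger H$ produces mean-zero functions for anti-Hermitian $H$, and hence for all $H$ by linearity. Apply it to $Z_{ab}\,p$ with $H=|a\rangle\langle b|$, and sum over $a,b$.

A *future* word has degree zero and only cuts of negative height. This includes words containing no $U$. A *past* word is a product of one or more degree-zero words, each of which begins with $U$, ends with $U^\dagger$, and has all its other cuts at positive height. For runs $W,W'$ of equal positive length, $W^\dagger OW$ is future and $WW'^\dagger$ is past.

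**Lemma 7 (Decoupling).** *Let the $X_i$ be future words and the $N_i$ past words.*

*(a) $\tau(X_1N_1)\approx\tau(X_1)\tau(N_1)$.*

*(b) $\tau(X_1N_1X_2N_2)\approx\tau(X_1)\tau(X_2)\tau(N_1N_2)+[\tau(X_1X_2)-\tau(X_1)\tau(X_2)]\,\tau(N_1)\tau(N_2)$.*

*(c) If $r\in\{3,4\}$, all $\tau(X_i)=0$, and $\tau(N_1)\approx\tau(N_r)\approx0$, then $\tau(X_1N_1\cdots X_rN_r)\approx0$.*

*(d) On a schedule of length $L$, let $N=W_wW_{w'}^\dagger$ and $N'=W_uW_{u'}^\dagger$. If $w,w'$ are far, then $\tau(N)\approx0$. If also $w',u$ are far, then $\tau(NN')\approx0$.*

*Proof.* Apply (7) with $p=1$ and $Z=X_1N_1\cdots X_rN_r$. By (6), cuts of nonzero height contribute $\tilde O(1)$. Cuts of height zero inside an $N_i$ cancel in pairs. Only the two ends of each $N_i$ remain, and the last cut contributes $-D\operatorname{tr}Z$. Dividing by $D^2$ and using (6) gives
$$\tau(Z)\approx\sum_{i=1}^r\tau(X_1N_1\cdots X_i)\,\tau(N_i\cdots X_rN_r)-\sum_{i=1}^{r-1}\tau(X_1\cdots N_i)\,\tau(X_{i+1}\cdots N_r).$$
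For $r=1$ this is (a). For $r=2$, part (a) and cyclicity give (b). Under the hypotheses of (c), every summand has a factor that is $\approx0$, by hypothesis, by (a), or by (b).

For (d), let $N_{(j)}$ and $N'_{(j)}$ be built from the first $j$ ticks, so that
$$N_{(j)}=UG_j(w_j)N_{(j-1)}G_j(w'_j)U^\dagger .$$
By (a), $\tau(N_{(j)})\approx g_j(w_j,w'_j)\tau(N_{(j-1)})$. Since $0\le g_j\le1$, the errors only add. Hence $\tau(N_{(j)})\approx0$ for all $j\ge L/2$.

For $j>L/2$, apply (b) with $X_1=G_j(u'_j)G_j(w_j)$ and $X_2=G_j(w'_j)G_j(u_j)$. It gives
$$|\tau(N_{(j)}N'_{(j)})|\le g_j(w'_j,u_j)\,|\tau(N_{(j-1)}N'_{(j-1)})|+\tilde O(1/D).$$
Iterate over the second half of the schedule. □

**Lemma 8 (Small matrix elements).** *On $\mathcal E$, fix unit vectors $\xi,\xi',\chi$ and a future word $X$ with $\tau(X)\approx0$. For a run $W$ of length $2L$ with a uniform record, with probability at least $1-D^{-20}$,*
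$$|\langle W\xi|X|W\xi'\rangle|+|\langle\chi|W\xi\rangle|=\tilde O(\varepsilon).$$

*Proof.* Write $W=W_wW_u$ with independent halves. Put $Y_w=W_w^\dagger XW_w$ and $R_u=|W_u\xi'\rangle\langle W_u\xi|$. By Cauchy–Schwarz,
$$\mathbb E|\operatorname{tr}(Y_wR_u)|^{2n}\le\big\|\mathbb E\,Y_w^{\otimes n}\otimes Y_w^{\dagger\otimes n}\big\|_{\rm HS}\;\big\|\mathbb E\,R_u^{\otimes n}\otimes R_u^{\dagger\otimes n}\big\|_{\rm HS}.$$
The square of the first factor is $\mathbb E|\operatorname{tr}(X^\dagger NXN^\dagger)|^{2n}$, where $N=W_wW_{w'}^\dagger$ and $w'$ is an independent copy of $w$. For far pairs the trace is $\tilde O(1)$, by Lemma 7(b,d). The other pairs contribute $e^{O(n^2)-cL}$.

The square of the second factor is
$$\mathbb E\,|\langle W_u\xi|W_{u'}\xi\rangle|^{2n}|\langle W_u\xi'|W_{u'}\xi'\rangle|^{2n}\le\big(\tilde O(1)/D\big)^{2n},$$
by (4), (5) and Cauchy–Schwarz.

So $\langle W\xi|X|W\xi'\rangle$ has $2n$-th absolute moment at most $(\tilde O(1)/D)^n$. By (4) and (5), so does $\langle\chi|W\xi\rangle$. Markov's inequality, with an extra factor $n$ in the threshold, gives failure probability at most $2n^{-2n}$. □

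### 3.3 The leading constant

Lemma 8 loses powers of $n$. The next lemma identifies the second moments of the matrix elements, which are the source of the constants $\kappa^2/D$ and $1/2$. For $O$ equal to some $\sigma$ or $A$, so that $\tau(O^2)=1$, put
$$Y_w=W_w^\dagger OW_w,\qquad E_w=W_w^\dagger W_w,\qquad \Delta_w=Y_w\otimes Y_w-\tfrac1D(E_w\otimes E_w)\,\mathrm{Swap}.$$

**Lemma 9 (Isotropy).** *With probability at least $1-e^{-n^5}$, for every such $O$ and every schedule of length $L$,*
$$\|\mathbb EY_w\|_{\rm HS}+\|\mathbb E\Delta_w\|_{\rm HS}=\tilde O(D^{-1/4}).$$

*Proof.* For independent records $w,w'$ let
$$N=W_wW_{w'}^\dagger,\qquad Z=ONON^\dagger,\qquad h=\operatorname{tr}Z=\operatorname{tr}(Y_wY_{w'}),\qquad \nu=\mathbf E_U\tau(NN^\dagger).$$
By Lemma 7(b) and (6),
$$\operatorname{tr}(\Delta_w\Delta_{w'})=h^2-\tau\big((ONN^\dagger)^2\big)-\tau\big((ON^\dagger N)^2\big)+\tau(NN^\dagger)^2\approx h^2-\nu^2 .$$
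It thus suffices to show that the real polynomials $S_1=\mathbb Eh$ and $S_2=\mathbb E(h^2-\nu^2)$ are $\tilde O(\varepsilon)$.

Let $w,w'$ be far. Lemma 7 gives $h=\tilde O(1)$ on $\mathcal E$. At every cut of $Z$ but the last, the product of the two traces is $\tilde O(1)$, by (6) or by Lemma 7(a,d). Hence
$$D^{-1}\operatorname{div}Z\approx-h.\tag{8}$$

Let $u,u'$ be a second far pair, with corresponding $N'$ and $h'$. We claim that
$$D^{-1}\partial_Zh'\approx|\tau(N^\dagger N')|^2+|\tau(NN')|^2.\tag{9}$$
Inserting $Z$ at a cut of positive height turns one of $N',N'^\dagger$ into another past word and leaves the other intact. These terms are $\approx0$ by Lemma 7(b,d). The two negative cuts of height zero give alternating products with $r=4$, which are $\approx0$ by (c). The two positive cuts of height zero give
$$\tau(O^2N\,O\,N^\dagger N'\,O\,N'^\dagger)+\tau(O^2N\,O\,N^\dagger N'^\dagger\,O\,N').$$
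Write $O^2=I+(O^2-I)$. The traceless part contributes $\approx0$ by (c). The identity part gives (9) by (b).

By (d), the right side of (9) is $\approx\nu^2$ when $(u,u')=(w,w')$. It is $\approx0$ when the four records are pairwise far. Four independent records are pairwise far except with probability $e^{-cL}$, and on $\mathcal E$ the exceptions contribute only $D^{O(1)}e^{-cL}$ to any of our averages. Therefore (8) and (9) give
$$D^{-1}\mathbb E\operatorname{div}Z\approx-S_1,\qquad D^{-1}\mathbb E\,\partial_ZS_1\approx0,$$
$$D^{-1}\mathbb E\,[h\operatorname{div}Z+\partial_Zh]\approx-S_2,\qquad D^{-1}\mathbb E\,[h\,\partial_ZS_2]\approx0 .$$

Let $m=n^5$. Apply (7) with $p=S_1^{2m-1}$, and again with $p=hS_2^{2m-1}$, and average over $w,w'$. For $S=S_1$ and $S=S_2$ we obtain
$$\mathbf E_US^{2m}\le\tilde O(1/D)\,\big(\mathbf E_U|S|^{2m-1}+\mathbf E_US^{2m-2}\big)+e^{O(mL)-n^{10}}.$$
The last term accounts for the complement of $\mathcal E$, and $mL=2n^8$. Hölder's inequality now gives $\|S\|_{L^{2m}}=\tilde O(\varepsilon)$. By Markov's inequality, $S=\tilde O(\varepsilon)$ except with probability $e^{-2m}$. Take a union bound over the $e^{O(n^4)}$ choices of $O$ and schedule, and intersect with $\mathcal E$. □

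## 4 Consumption: proof of the information law

By polarization it suffices to treat one parameter, with generator $A$. Fix any sequence. The amplitude just before the kick of tick $j$, and its derivative at $\theta=0$, obey
$$\Psi_{j+1}=UG_j\Psi_j,\qquad V_{j+1}=UG_j(V_j-\mathrm iA\Psi_j),\qquad\Psi_1=U\psi_0,\quad V_1=0 .$$
The Born law of the first $j-1$ outcomes has density $\|\Psi_j\|^2$ with respect to the uniform law.

Let $\psi_j=\Psi_j/\|\Psi_j\|$ and $\Pi_j=I-|\psi_j\rangle\langle\psi_j|$, setting both to zero if $\Psi_j=0$. Define
$$\Phi_j=\Pi_jV_j,\qquad q_j=\mathbb E\|\Phi_j\|^2,\qquad b(O)=\langle\psi_j|O|\psi_j\rangle,\qquad y(O)=\langle\psi_j|O|\Phi_j\rangle .$$
We call $q_j$ the *stock*. The mean quantum Fisher information of the conditional state is $4q_j$.

**Exact accounting.** The kick replaces $\Phi_j$ by $\Phi_j^+=\Phi_j-\mathrm i\Pi_jA\Psi_j$. This increases the squared norm by
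$$\|\Psi_j\|^2\big(1+b(A^2-I)-b(A)^2\big)-2\|\Psi_j\|\operatorname{Im}y(A).\tag{10}$$
For the readout, drop the index $j$ from $\sigma$ and $\kappa$, and put
$$y^+=\langle\psi_j|\sigma|\Phi_j^+\rangle=y(\sigma)-\mathrm i\|\Psi_j\|\big(b(\sigma A)-b(\sigma)b(A)\big).$$
We have $\Phi_{j+1}=\Pi_{j+1}UG_j\Phi_j^+$. The conditional outcome probabilities are $(1\pm\kappa b(\sigma))/2$, with derivatives $\pm\kappa\operatorname{Re}y^+/\|\Psi_j\|$. By (2) and the chain rule for Fisher information, the loss of stock and the gain of information are the expectations of
$$\frac{\kappa^2|y^+|^2}{1-\kappa^2b(\sigma)^2}\qquad\text{and}\qquad\frac{4\kappa^2(\operatorname{Re}y^+)^2}{1-\kappa^2b(\sigma)^2},\tag{11}$$
respectively. On a record where the denominator vanishes, the gain is instead zero and the loss lies in $[0,\|\Phi_j^+\|^2]$. On every record, both terms lie in $[0,4\|\Phi_j^+\|^2]$.

**The first $B$ ticks.** Fix a schedule, a record and $j\le B$. The vectors $\Psi_j,V_j$ lie in the span of at most $2B$ adaptive outputs of $U$. Apply Lemma 5 with $\delta=B\varepsilon$, and take a union bound over $e^{O(nB)}$ choices. Except with probability $e^{-cB^2}$, for all of them and all $O\in\mathcal O$,
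$$|b(O)|\le B\varepsilon,\qquad |y(O)|\le B\varepsilon\|\Phi_j\|.\tag{12}$$

From now on, fix $U\in\mathcal E$ satisfying Lemma 9 and (12). These events together have probability at least $1-e^{-n^4}$. They involve only schedules of length at most $B$, so the same $U$ serves every sequence and horizon.

**Proposition 10 (One tick).** *Let $\bar q=q_{j-B}$ if $j>B$, and $\bar q=0$ otherwise. Let $e_j=1+\sqrt{\bar q}+D^{-1/4}\bar q$. At tick $j$:*

- *the kick adds $1+\tilde O(D^{-1/2}+D^{-3/4}\sqrt{\bar q})$ to the stock;*
- *the readout removes $\kappa_j^2\big(q_j+\tilde O(e_j)\big)/D$ from the stock;*
- *the readout adds $2\kappa_j^2\big(q_j+\tilde O(e_j)\big)/D$ to the Fisher information.*

*Proof.* For $j\le B$, (4) gives $\|\Psi_j\|,\|\Phi_j\|=\tilde O(1)$, and the claims follow from (10)–(12).

Let $j>B$ and condition on the outcomes before tick $j_0=j-B$. Put $\alpha=\|\Psi_{j_0}\|$ and $\beta=\|\Phi_{j_0}\|$. Write $W_{i\to i'}$ for the run over ticks $i,\dots,i'-1$. Then
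$$\Phi_j=\Pi_j(v_j+\zeta),\qquad v_i=W_{j_0\to i}\Phi_{j_0},\qquad\zeta=-\mathrm i\sum_{i=j_0}^{j-1}W_{i\to j}A\Psi_i .$$
By (4), on every record of this window $\|\Psi_i\|,\|\zeta\|=\tilde O(\alpha)$ and $\|v_i\|=\tilde O(\beta)$. So (10) is always $\tilde O(\alpha^2+\alpha\beta)$, and the loss and gain are always $\tilde O(\alpha^2+\beta^2)$. Events of conditional probability $O(D^{-10})$ thus fit within the claimed errors. We say "typically" for "outside such an event".

*Step 1: the norm does not collapse.* Divide the window into blocks of length $2L$, and consider all but the last two. Call the block starting at $r$ successful if $\|\Psi_{r+2L}\|^2\ge\|\Psi_r\|^2/2$. If $\Psi_r\ne0$, the ratio of these squared norms has conditional mean one and is at most $CL^2$. Each block therefore succeeds with conditional probability at least $c/L^2$. There are of order $L^3$ blocks, so typically one succeeds, say at $r$.

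By Lemma 8, typically $|\langle\Psi_i|\sigma_i|\Psi_i\rangle|\le\tilde O(\varepsilon)\|\Psi_{i-2L}\|^2$ for all $i\in[j_0+2L,j]$. By (2) and (4), after the successful block the squared norm changes by $\tilde O(\varepsilon)\|\Psi_r\|^2$ per tick. It therefore stays at least $\|\Psi_r\|^2/4$ until tick $j$.

Hence the norms $\|\Psi_i\|$ for $i\in[j-4L,j]$ are typically within a factor $\tilde O(1)$ of one another. If they all vanish, the quantities to be averaged below vanish too, and (13)–(14) hold trivially.

*Step 2: matrix elements are small.* Fix a unit vector $\chi$. Apply Lemma 8 to the $2L$ ticks before $i$, and normalize using Step 1. Typically, for all $i\in[j-L,j]$ and all $O\in\{\sigma_i,A,A^2-I,\sigma_iA\}$,
$$\langle\psi_i|O|\psi_i\rangle,\ \langle\chi|\psi_i\rangle=\tilde O(\varepsilon),\qquad\langle\psi_i|O|v_i\rangle,\ \langle\chi|v_i\rangle=\tilde O(\varepsilon\beta).\tag{13}$$

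From here on let $O\in\{\sigma_j,A\}$. We claim that typically $\langle\psi_j|O|\zeta\rangle=\tilde O(\varepsilon\alpha)$. For a summand of $\zeta$ with $i\le j-2L$, apply Lemma 8 to the last $2L$ ticks. For $i>j-2L$, write
$$\langle\Psi_j|O|W_{i\to j}A\Psi_i\rangle=\langle\Psi_i|X|\Psi_i\rangle,\qquad X=W_{i\to j}^\dagger OW_{i\to j}A .$$
This $X$ is a future word. By Lemma 7(a), $\tau(X)=\tau(O\,W_{i\to j}AW_{i\to j}^\dagger)\approx0$. Under the uniform law, $X$ is independent of the outcomes before $i$. So Lemma 8 applies to the $2L$ ticks before $i$. In both cases Step 1 allows division by $\|\Psi_j\|$, which proves the claim.

*Step 3: the last $L$ ticks act linearly.* Put
$$\psi=\psi_{j-L},\qquad v=\Pi_{j-L}v_{j-L},\qquad W=W_{j-L\to j},\qquad\gamma=\langle W\psi|O|Wv\rangle .$$
Then $\Pi_jv_j=\Pi_jWv$ and $\langle\psi|v\rangle=0$. Sum (2) over the last $L$ ticks and use (13). Typically $\|W\psi\|^2=1+\tilde O(\varepsilon)$ when $\psi\ne0$, while $\langle W\psi|Wv\rangle$ and $\gamma$ are $\tilde O(\varepsilon\beta)$. Consequently,
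$$y(O)=\gamma+\tilde O(\varepsilon^2\beta+\varepsilon\alpha),\qquad\|\Phi_j\|^2=\|W\psi\|^2\|Wv\|^2+\tilde O(\varepsilon\beta^2+\alpha\beta+\alpha^2).\tag{14}$$
When $O=\sigma_j$, the first estimate also holds for $y^+$.

*Step 4: average.* The run $W$ is independent of $(\psi,v,\Psi_{j-L})$. In the notation of Lemma 9,
$$\begin{aligned}
\mathbb E\big[\|\Psi_{j-L}\|\gamma\big]&=\operatorname{tr}(R_0\,\mathbb EY_w),&R_0&=\mathbb E\,\|\Psi_{j-L}\|\,|v\rangle\langle\psi|,\\
\mathbb E\gamma^2&=\tfrac1D\mathbb E\langle W\psi|Wv\rangle^2+\operatorname{tr}(R_1\,\mathbb E\Delta_w),&R_1&=\mathbb E\,|v\otimes v\rangle\langle\psi\otimes\psi|,\\
\mathbb E|\gamma|^2&=\tfrac1D\mathbb E\|W\psi\|^2\|Wv\|^2+\operatorname{tr}(R_2\,\mathbb E\Delta_w),&R_2&=\mathbb E\,|v\otimes\psi\rangle\langle\psi\otimes v|.
\end{aligned}$$
Let $(\psi',v')$ be a conditionally independent copy of $(\psi,v)$. By (13), typically $\langle\psi'|\psi\rangle=\tilde O(\varepsilon)$ and $\langle v'|v\rangle=\tilde O(\varepsilon\beta^2)$. Expanding the squared Hilbert–Schmidt norms with this copy gives
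$$\|R_0\|_{\rm HS}=\tilde O(\varepsilon\alpha\beta),\qquad\|R_1\|_{\rm HS},\ \|R_2\|_{\rm HS}=\tilde O(\varepsilon^2\beta^2).$$
Lemma 9 and Step 3 now yield
$$\begin{aligned}
\mathbb E\big[\|\Psi_j\|\,y(A)\big]&=\tilde O(D^{-3/4}\alpha\beta+\varepsilon\alpha^2),\\
D\,\mathbb E(y^+)^2&=\tilde O(D^{-1/4}\beta^2+\alpha\beta+\alpha^2),\\
D\,\mathbb E|y^+|^2&=\mathbb E\|\Phi_j\|^2+\tilde O(D^{-1/4}\beta^2+\alpha\beta+\alpha^2).
\end{aligned}$$
Insert these into (10) and (11), using (13), $\mathbb E\|\Psi_j\|^2=\alpha^2$, and $2(\operatorname{Re}y^+)^2=|y^+|^2+\operatorname{Re}[(y^+)^2]$. Finally remove the conditioning, using $\mathbb E\alpha^2=1$, $\mathbb E\beta^2=\bar q$ and $\mathbb E\alpha\beta\le\sqrt{\bar q}$. □

*Proof of Theorem 1.* Let $m_j=\min(j,D)$ and $Q_j=\max_{i\le j}q_i$. Proposition 10 gives
$$q_{j+1}=(1-\kappa_j^2/D)(q_j+1)+\tilde O\big(D^{-1/2}+D^{-3/4}\sqrt{Q_j}+D^{-5/4}Q_j\big).$$
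Let $\hat q_j$ solve this recursion without the error term, starting from $\hat q_1=0$. Every $T$ consecutive ticks contain a readout of strength at least $\kappa_0$, so
$$\hat q_j+1=\sum_{i\le j}\prod_{l=i}^{j-1}(1-\kappa_l^2/D)\asymp m_j .$$
The same products damp the errors. Since $m_j\le D$, this gives $|q_j-\hat q_j|\le\tilde O(D^{-1/4})(m_j+Q_j)$. Maximizing over earlier ticks shows that $Q_j=O(m_j)$. Hence $q_j=\hat q_j+\tilde O(D^{-1/4}m_j)$ at every tick.

The information gained at tick $j$ is therefore
$$\frac{2\kappa_j^2}{D}\Big(\hat q_j+1+\tilde O\big(\sqrt{m_j}+D^{-1/4}m_j\big)\Big).$$
The main term equals $2(\hat q_j+1-\hat q_{j+1})$. Over all $J=\sum_it_i$ ticks it sums to $2(J-\hat q_{J+1})=f(s)$. Since $k\le J\le Tk$, the case $j=J$ proves (ii).

The errors sum to $\tilde O\big(k(\sqrt{m_k}+D^{-1/4}m_k)/D\big)$, while $f(s)\asymp km_k/D$. This proves (i).

For (iii), the quantum Fisher information before the first readout is $4\|\Phi_t^+\|^2$. By Proposition 10 it equals $4t+\tilde O(\varepsilon)$. □

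## 5 Related work

**Sequential measurement.** The design problem, its overhead and its strength parameter are taken from Anonymous (2027). Estimation without reset was studied by Burgarth et al. (2015), and O'Connor et al. (2024) give information rates when the outcomes form a Markov chain. Montenegro et al. (2022) observed superlinear growth in short sequences. The closest study of the horizon dependence is Yang et al. (2023), who found a superlinear-to-linear crossover by Monte Carlo and attributed it to memory loss. For the Haar model, Theorem 1 proves such a crossover and gives its location, shape and slope.

**Monitored random dynamics.** Fidkowski et al. (2021) found the memory time $D$ for one-bit measurements separated by independent Haar unitaries. Bulchandani et al. (2023) and De Luca et al. (2023) develop the theory with independent unitaries. Wang et al. (2025) treat powers of one fixed nonunitary operator, without sampled outcomes. Bergman et al. (2026) study the quantum Fisher information of unmonitored chaotic Floquet dynamics and list monitored dynamics among their open questions. We know of no earlier rigorous information law for one fixed random unitary with Born-sampled outcomes that holds uniformly over horizons and sequences.

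**Readout efficiency.** The split of information into recorded, retained and phase-lost parts is known. Headley & Cabot (2026) state it explicitly and, following Godley & Guţă (2023), use feedback to remove the loss for one parameter. The factor one half is familiar from isotropic global measurements of pure states (Hayashi, 1998; Zhu & Hayashi, 2018). Here it arises from a fixed one-qubit readout.

**Tools.** Schwinger–Dyson equations were used for quantum expanders by Hastings (2007). Lemma 6 is a finite-dimensional relative of the strong Haagerup inequality (Kemp & Speicher, 2007). Lemma 7 is a quantitative form of asymptotic freeness, and (9) is a covariance of the kind studied in second-order freeness (Mingo et al., 2007). The moment recursion in Lemma 9 follows the approach of Chatterjee (2007).

## 6 Limitations and conclusion

**Limitations.** The theorem concerns local Fisher information, open-loop sequences, noiseless dynamics, and Haar-random evolution over integer times. It does not cover feedback or a specified local Hamiltonian, and it does not provide an efficient estimator. The powers of $n$ are large, so it makes no numerical claim about the few-qubit, continuous-time instances of Anonymous (2027). Corollary 3 is a large-system counterpart of the near-constant policy observed there. The linear regime begins only after an order of $2^n$ measurements.

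**Conclusion.** On a large Haar-random probe, open-loop design at superpolynomial horizons reduces to one scalar recursion. Evolution fills a stock of information, and each readout withdraws a fraction $\kappa^2/D$ of it and records half. This recursion determines the horizon law, an asymptotically optimal sequence, and the long-run behaviour of greedy selection on the menu of Corollary 4.
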